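# Information-Theoretic Confidence Bounds for Arbitrary Hidden Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We establish information-theoretic confidence bounds for reinforcement learning with hidden states. Learning a partially observable Markov decision process (POMDP) can take exponentially many episodes, even when every state is easy to reach. We prove that polynomially many suffice once the mean rewards have independent priors with bounded densities, such as Beta priors. The transition and observation kernels need not be random or informative, and their only requirement is that every hidden state can be reached. We treat stationary POMDPs whose initial distribution covers all states, and layered POMDPs in which each state is reached by some unknown policy. In both cases, optimism with an information-gain bonus learns in polynomially many episodes, and an explicit algorithm has square-root regret with high probability.

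## 1 Introduction

We study an agent that acts over repeated episodes in an unknown environment whose state it never sees. The agent receives observations and rewards, and competes with the best history-dependent policy. To explore well, it needs to know how wrong its value estimates might be.

Lu and Van Roy [1] proposed measuring this error by information gain. If confidence widths scale with the square root of the information an episode provides, then regret is controlled by the total information acquired. They verified this for linear bandits, tabular MDPs and factored MDPs, all of which have conjugate posteriors, and asked how much further the approach extends.

Hidden state is a basic obstacle. A POMDP has polynomially many parameters, so its total information gain is small. Yet it can conceal a rewarding action sequence that takes exponentially many episodes to find [2, 3]. No useful confidence bound of this kind can therefore hold for all priors.

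We show that the reward prior of [1] removes this obstacle, provided hidden states are reachable. If the mean rewards are independent with bounded densities, the values of all policies can be learned from polynomially many episodes, whatever the dynamics. An adversary may choose the transition and observation kernels before the rewards are drawn. The kernels may be deterministic, and the observations may be constant. In the stationary case, the model needs just one random number per state-action pair, however long the horizon.

The proof never identifies the hidden state. It learns linear spaces that approximately contain the unobservable functions "probability of arriving at state $s$" and "reward expected from state $s$." These functions are derivatives of observable quantities with respect to the mean rewards. At a typical reward vector, an estimate of an observable quantity determines a small space containing its derivatives. This step amplifies errors by a polynomial factor, which would be fatal if it compounded over the horizon. A second step squares the errors and prevents them from compounding.

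The closest Bayesian result is that of Tang et al. [3]. Their regret bound for posterior sampling is exponential in the horizon for general POMDPs, and polynomial when observations are weakly revealing. Other polynomial guarantees require short windows that reveal or decode the state, a stability condition generalizing these, or access to the state in hindsight [4–8]. Guarantees for windows of length $m$ are exponential in $m$, and worst-case regret in multi-step revealing POMDPs is at least of order $L^{2/3}$ over $L$ episodes [9]. Our assumptions do not imply a short revealing window, as an example in Section 2 shows.

A second related line is smoothed analysis [10]. Bhaskara et al. [11] learn uncontrolled hidden Markov models with perturbed emissions, when the observation dimension is at least a fixed power of the number of states. We allow control and use one reward bit per step.

Several ingredients have precedents. Lemma 6 is a quantitative form of Flanders' argument on spaces of low-rank matrices [12], combined with the tangent projector for tensor trains [13]. Lemma 7 is a spectral averaging estimate in the spirit of Wegner [14]. The identity in Lemma 8 underlies doubly robust evaluation [15] and Richardson error reduction for random walks [16].

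## 2 Problem formulation

An episode has $\tau\ge2$ steps. The hidden state $s_t$ lies in a set $\mathcal S_t$ of size at most $S$, and $s_0\sim\rho$. At step $t=0,\dots,\tau-1$, the agent chooses $a_t$ from a set $\mathcal A$ of $A\ge2$ actions and earns
$$r_t\sim\mathrm{Bernoulli}(R_t(s_t,a_t)).$$
For $t<\tau-1$, the environment then draws $(o_{t+1},s_{t+1})\sim P_t(\cdot\mid s_t,a_t,r_t)$, where the observation $o_{t+1}$ takes one of $O\ge1$ values.

A policy $\mu$ chooses each action from the preceding actions and observations. When episode $\ell$ ends, the agent sees its actions, observations and rewards, which form the outcome $Y_{\ell,\mu_\ell}$. The model $M=(\rho,P,R)$ is drawn from a prior. We normalize values to $[0,1]$ and write
$$V_\mu=\frac1\tau\,\mathbb E\Big[\sum_t r_t\,\Big|\,M,\mu\Big],\qquad \mathrm{Regret}(L)=\sum_{\ell=1}^L\Delta_\ell,\qquad \Delta_\ell=\max_\mu V_\mu-V_{\mu_\ell}.$$

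**Assumption 1.** For some $\eta>0$, one of the following holds, and the agent knows which.

- *Stationary case.* $\mathcal S_t$, $P_t$ and $R_t$ do not depend on $t$, the kernel $P_t$ does not depend on $r_t$, and $\rho(s)\ge\eta$ for every $s$.
- *Layered case.* Each $R_t$ is a separate parameter. For every $t$ and $s\in\mathcal S_t$, some policy reaches $s_t=s$ with probability at least $\eta$.

The stationary case follows the classical convention that policies do not see rewards during an episode [17]. In the layered case, the observation may include the reward. Its reachability condition is the one used for block MDPs [18], here without decodability.

**Assumption 2.** There is a random variable $\Theta$ that determines $(\rho,P)$. Conditioned on $\Theta$, the mean reward parameters are independent and have densities bounded by $\phi$.

The law of $\Theta$ is unrestricted. Independent $\mathrm{Beta}(\alpha_1,\alpha_2)$ priors with $\alpha_1,\alpha_2\ge1$, as in [1], have densities at most $\alpha_1+\alpha_2-1$. Adversarial means perturbed uniformly over intervals of length $1/\phi$ also qualify.

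These assumptions do not make the state identifiable from a short window. Suppose the model is stationary, the state never changes, $A=2$ and $O=1$. The probability of any $m$ rewards is then a polynomial of degree at most $m$ in the two mean rewards of the state. The resulting laws span at most $(m+1)^2$ dimensions, so a revealing window needs $m\ge\sqrt S-1$.

Throughout, $B$ denotes a polynomial in $\tau,S,A,O,\phi,1/\eta$ with absolute degree and coefficients. It may change between occurrences.

## 3 Preliminaries

### 3.1 Information gain

Let $\mathcal H_\ell$ be the history before episode $\ell$. A subscript $\ell$ on $\mathbb P$, $\mathbb E$, the median $\mathrm{Med}$ or the mutual information $I$ refers to the posterior given $\mathcal H_\ell$. The largest information gain available in episode $\ell$ is
$$I_\ell^*=\max_\mu I_\ell(M;Y_{\ell,\mu}).$$

We use the following result from [1, Section 4]. If
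$$\mathbb E_\ell\Delta_\ell\le\Gamma\sqrt{I_\ell(M;\mu_\ell,Y_{\ell,\mu_\ell})}+\epsilon_\ell\tag{1}$$
for all $\ell\le L$, then
$$\mathbb E\,\mathrm{Regret}(L)\le\Gamma\sqrt{L\,I(M;\mathcal H_{L+1})}+\mathbb E\sum_\ell\epsilon_\ell.\tag{2}$$
The optimistic algorithm of [1] selects
$$\mu_\ell\in\arg\max_\mu\Big\{\mathbb E_\ell V_\mu+\Gamma\sqrt{I_\ell(M;Y_{\ell,\mu})}\Big\}.\tag{3}$$

### 3.2 Functions of words

A *letter* is an action-observation pair. Let $\mathcal B_n$ be the space of real functions on words of $n$ letters, with $\mathcal B_0=\mathbb R$. We give it the policy norm (see [6]),
$$\|f\|=\max_{a_1}\sum_{o_1}\cdots\max_{a_n}\sum_{o_n}|f(a_1,o_1,\dots,a_n,o_n)|.$$

A *signed policy* is a functional $f\mapsto\sum_u\chi(u)f(u)$, where $u$ ranges over the words consistent with a policy and $\chi(u)\in\{-1,1\}$. The norm is the maximum of these functionals. Hence every functional of norm at most one is a mixture of signed policies.

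Cutting words after $t$ letters identifies $\mathcal B_n$ with $\mathcal B_t\otimes\mathcal B_{n-t}$ and turns $f$ into a matrix. We say that $f$ has *rank at most $r$* if this matrix does for every $0<t<n$.

By Auerbach's lemma and the Hahn–Banach theorem, every $r$-dimensional subspace $\mathcal V$ has an *Auerbach system*. This is a basis of unit vectors $g_k$ together with unit functionals $\alpha_k$ satisfying $\alpha_k(g_l)=\mathbf 1\{k=l\}$. The projection $\Pi f=\sum_k\alpha_k(f)g_k$ obeys
$$\|\Pi\|\le r,\qquad\|f-\Pi f\|\le(r+1)\operatorname{dist}(f,\mathcal V).\tag{4}$$

## 4 Information-theoretic confidence bounds

Our main result is that all policies can be evaluated together.

**Theorem 1.** *Under Assumptions 1 and 2, for any $\epsilon,\delta\in(0,1)$, there is a procedure that uses at most*
$$B(\epsilon^{-2}+\delta^{-4})\log(2/\delta)$$
*episodes and, with probability at least $1-\delta$, returns $\hat V$ with $\max_\mu|\hat V_\mu-V_\mu|\le\epsilon$. On the same event, it estimates the law of the observations under every policy to within $\epsilon$ in $\ell_1$.*

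The procedure, given in Section 5, needs only $\phi$ and $\eta$ from the prior. The guarantee holds conditionally on $\Theta$, and so for each fixed choice of dynamics.

The next lemma converts any such procedure into a statement about the posterior of any agent.

**Lemma 2.** *Suppose an $n$-episode procedure estimates all values to within $\epsilon$ with probability at least $1-\delta$. For any algorithm and any $\ell$, there is a $[0,1]$-valued estimate $\tilde V$, independent of $M$ given $\mathcal H_\ell$, such that for all $\iota>0$,*
$$\mathbb P\Big(I_\ell^*\le\iota,\ \max_\mu|\tilde V_\mu-V_\mu|>\epsilon\Big)\le3\delta+72n\iota.$$

If no policy is informative, the procedure works almost as well on episodes simulated from the posterior. Similar changes of measure appear in lower bounds for interactive decision making [19].

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $L\ge2$.*

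*(i) For each $\delta\in(0,1)$ there is $\Gamma_\delta=\tilde O(B\delta^{-5/2})$ such that, for any algorithm and any $\ell$,*
$$\mathbb P\Big(|V_\mu-\mathrm{Med}_\ell V_\mu|\le\Gamma_\delta\sqrt{I_\ell^*+1/L}\ \ \text{for all }\mu\Big)\ge1-\delta.$$

*(ii) With $\Gamma=2L^{5/14}$, rule (3) has Bayesian regret at most $BL^{6/7}\log L$.*

The probability in (i) includes the randomness of the history. The width uses the largest available information gain, whereas the widths in [1] use each action's own gain. This suffices for optimism, but it gives no guarantee for Thompson sampling.

The spaces built for Theorem 1 also yield a faster rate.

**Theorem 4.** *Under Assumptions 1 and 2, for any $L$ and $\delta\in(0,1)$, there is an algorithm that with probability at least $1-\delta$ satisfies*
$$\mathrm{Regret}(L)\le B\delta^{-2}\sqrt L\,\log(2L/\delta).$$

Coverage of the hidden states does not suffice by itself, and polynomial dependence on $\phi$ is necessary.

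**Proposition 5.** *For $\phi\ge16\tau^2$, there is a stationary prior satisfying Assumption 2, with $S=2\tau$, $O=1$ and uniform $\rho$, under which every algorithm has Bayesian regret at least $L/(16\tau^2)$ whenever $L\le\frac14\min\{A^{\tau-1},\phi/\tau\}$.*

The appendix contains all proofs.

## 5 Learning with hidden states

We first give three lemmas about functions of words, and then apply them to the two classes of POMDPs. Fix an accuracy $\xi>0$.

### 5.1 Tangent spaces and error squaring

Let $h\in\mathcal B_n$ have rank at most $S$. Let $U_t\subseteq\mathcal B_t$ and $W_t\subseteq\mathcal B_{n-t}$ be its column and row spaces at cut $t$, with $U_0=W_n=\mathbb R$. Its *tangent space* is
$$\mathcal T(h)=\sum_{t=0}^{n-1}U_t\otimes\mathcal B_1\otimes W_{t+1},\qquad\dim\mathcal T(h)\le nS^2AO.$$

For $y,f\in\mathcal B_n$, let $\omega_t(y,f)$ be the supremum of $|(\alpha\otimes\beta)f|$ over functionals $\alpha$ on $\mathcal B_t$ and $\beta$ on $\mathcal B_{n-t}$ with
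$$\|\alpha\|,\|\beta\|\le1,\qquad\|(\alpha\otimes I)y\|\le\xi,\qquad\|(I\otimes\beta)y\|\le\xi.\tag{5}$$
Thus $\omega_t$ measures $f$ against approximate null vectors of $y$. Put $\Omega(y,f)=8S^3\sum_{t=1}^{n-1}\omega_t(y,f)$.

**Lemma 6.** *If $h$ has rank at most $S$, $\|h-y\|\le\xi$, and $f$ has rank at most $2S$, then $\operatorname{dist}(f,\mathcal T(h))\le\Omega(y,f)$.*

When $f$ is a derivative of $y$, the bound is small at most parameter values.

**Lemma 7.** *Let $x\mapsto y(x)\in\mathcal B_n$ be a polynomial of degree at most two. Suppose that at each cut its values lie in a fixed product $U\otimes W$ with $\dim U,\dim W\le2S$. Then*
$$\int_{\mathbb R}\Omega(y(x),y'(x))\,dx\le2^{13}nS^6\xi.$$

Together, these lemmas apply to *every* low-rank estimate $h$ within $\xi$ of $y$. The estimate may depend on the parameter in any way.

In what follows, a product of matrix-valued functions is evaluated on consecutive letters.

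**Lemma 8.** *Let $y=D_1\cdots D_n\in\mathcal B_n$, where the inner matrix dimensions are at most $S$ and the entries of $D_2,\dots,D_{n-1}$ have norm at most one in $\mathcal B_1$. For each $0<t<n$, suppose the entries of $D_1\cdots D_t$ are within $\epsilon$ of a subspace $\mathcal F_t$, and the entries of $D_{t+1}\cdots D_n$ are within $\epsilon'$ of a subspace $\mathcal G_t$. Set $\mathcal F_0=\mathcal G_n=\mathbb R$. Then $y$ is within $2nS^2\epsilon\epsilon'$ of*
$$\sum_{t=1}^{n}\mathcal F_{t-1}\otimes\mathcal B_1\otimes\mathcal G_t+\sum_{t=1}^{n-1}\mathcal F_t\otimes\mathcal G_t.$$

### 5.2 Stationary POMDPs

We retain time indices so that the notation serves both cases. For $c=(a,r)\in\mathcal A\times\{0,1\}$, let $q_t^c(s)$ be the probability of reward $r$ after action $a$ in state $s$. Define matrix-valued functions of a letter by
$$K_t^c(a',o)_{ss'}=\mathbf 1\{a'=a\}P_t(o,s'\mid s,a,r),\qquad T_t=\sum_c\operatorname{diag}(q_t^c)K_t^c.$$
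Each entry of $T_t$ has norm at most one.

Given a distribution $b_i$ on $\mathcal S_i$, define for $0\le i<j<\tau$
$$y_{ij}^{cc'}=b_i^\top\operatorname{diag}(q_i^c)K_i^cT_{i+1}\cdots T_{j-1}q_j^{c'}\in\mathcal B_{j-i}.\tag{6}$$
This is the joint likelihood of a word and the rewards at its two ends. It has rank at most $S$. In the stationary case we take $b_i=\rho$ for all $i$, so any interval can be played from the start of an episode.

One episode gives an unbiased $[-1,1]$-valued estimate of $\alpha(y_{ij}^{cc'})$ whenever $\|\alpha\|\le1$. Draw a sign function $\chi$ and a policy from the mixture representing $\alpha$. Follow the policy for $j-i$ steps, producing a word $u$, and then take the action in $c'$. Report $\chi(u)$ if the first and last action-reward pairs are $c$ and $c'$, and report zero otherwise.

Set
$$d=32\tau^3S^4A^7O^3,\qquad m=\big\lceil32d^2\xi^{-2}\log(12\tau^2A^2d/\delta)\big\rceil.$$

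> **Algorithm 1.** Estimate $\rho^\top R_0(\cdot,a)$ from $m$ episodes for each $a$. Set $\mathcal F_{tt}=\mathbb R$ for all $t$. For stages $j=1,\dots,\tau-1$, and within each stage for $i=j-1,\dots,0$:
>
> 1. **Expand.** Take an Auerbach system $(g_k,\alpha_k)$ of
> $$\mathcal V_{ij}=\sum_{t=i}^{j-1}\mathcal F_{it}\otimes\mathcal B_1\otimes\mathcal F_{t+1,j}+\sum_{t=i+1}^{j-1}\mathcal F_{it}\otimes\mathcal F_{tj}.$$
> 2. **Measure.** For each $c,c',k$, estimate $\alpha_k(y_{ij}^{cc'})$ by an average $\hat\alpha_k$ over $m$ fresh episodes. Put $\tilde y_{ij}^{cc'}=\sum_k\hat\alpha_kg_k$.
> 3. **Round.** Choose $\hat y_{ij}^{cc'}$ of rank at most $S$ within $\xi/2$ of $\tilde y_{ij}^{cc'}$. Use zero if there is none.
> 4. **Compress.** Set $\mathcal F_{ij}=\sum_{c,c'}\mathcal T(\hat y_{ij}^{cc'})$.

Compression ensures $\dim\mathcal F_{ij}\le4\tau S^2A^3O$, and hence $\dim\mathcal V_{ij}\le d$. Estimates with error $\xi$ give spaces with error of order $B\xi$. Expansion turns this into error of order $B\xi^2$, which is small enough for measurement to restore accuracy $\xi$ on the longer interval.

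This case includes latent MDPs [20], in which each episode takes place in one of several unknown tabular MDPs. If every pair of a component and a state has initial probability at least $\eta$, our bounds are polynomial in the number of components. No separation between their transition kernels is needed.

### 5.3 Layered POMDPs

Here the agent must also discover how to reach each layer. We use spanners as exploration policies, an idea developed for low-rank MDPs in [21].

At the start of stage $j$, take an Auerbach system of $\mathcal F_{0,j-1}\otimes\mathcal B_1$. The randomized policy $\pi_j$ picks one of its functionals uniformly, draws a signed policy from the corresponding mixture, and follows that policy for $j$ steps. If the space is zero, $\pi_j$ is a fixed policy.

Let $b_j$ be the law of $s_j$ under $\pi_j$, with $b_0=\rho$. To measure $y_{ij}^{cc'}$, first run $\pi_i$. Algorithm 1 is otherwise unchanged. We prove that $b_j(s)\ge\eta/(2d)$ for every $s$, although the agent never observes these states.

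## 6 Conclusion

When hidden states are reachable, independent uncertainty about rewards makes arbitrary hidden dynamics learnable. The information available to the agent then bounds its uncertainty about every policy.

Our guarantees concern episodes rather than computation, and we have not optimized their polynomial degrees. We leave open whether reachability can be removed, whether policies in the stationary case may be allowed to see rewards, and whether Thompson sampling has a polynomial guarantee here.

## A Proofs for Section 5.1

The policy norm is monotone in $|f|$ and satisfies $\|f\|=\big\|u\mapsto\|f(u,\cdot)\|\big\|$ at every cut. Consequently, for a linear map $K$ and a functional $\alpha$,
$$\|f\otimes g\|=\|f\|\|g\|,\qquad\|(I\otimes K)f\|\le\|K\|\|f\|,\qquad\|(\alpha\otimes I)f\|\le\|\alpha\|\|f\|.\tag{7}$$
The last inequality follows by applying the middle one to functionals and using duality.

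Suppose $f$ has rank $r$ at a cut. An Auerbach system $(h_k,\beta_k)$ of its row space gives $f=\sum_k((I\otimes\beta_k)f)\otimes h_k$. Therefore
$$\|f\|\le r\sup_{\|\alpha\|,\|\beta\|\le1}|(\alpha\otimes\beta)f|.\tag{8}$$

**Proof of Lemma 6.** Choose projections $\Pi_t$ onto $U_t$ and $\Lambda_t$ onto $W_t$, each of norm at most $S$, with $\Lambda_n=I$. On $\mathcal B_{n-t}$ define
$$N_t=I_{\mathcal B_1}\otimes\Lambda_{t+1}-\Lambda_t.$$
Since $W_t\subseteq\mathcal B_1\otimes W_{t+1}$, this operator vanishes on $W_t$ and has range in $\mathcal B_1\otimes W_{t+1}$. By (7), its norm is at most $2S$.

Telescoping gives
$$f=(I\otimes\Lambda_1)f+\sum_{t=1}^{n-1}(\Pi_t\otimes N_t)f+\sum_{t=1}^{n-1}((I-\Pi_t)\otimes N_t)f.$$
The first term and the first sum belong to $\mathcal T(h)$.

For the last sum, take unit functionals $\alpha,\beta$ and put
$$\alpha'=\frac{\alpha(I-\Pi_t)}{2S},\qquad\beta'=\frac{\beta N_t}{2S}.$$
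These have norm at most one and annihilate the column and row spaces of $h$, respectively. Since $\|h-y\|\le\xi$, they satisfy (5) by (7). The $t$th term of the last sum has rank at most $2S$ at cut $t$. By (8), its norm is at most $2S(2S)^2\omega_t(y,f)$. Summing over $t$ proves the lemma. ∎

**Proof of Lemma 7.** Fix a cut. Using Auerbach bases of $U$ and $W$, write
$$y(x)=\sum_{k,l}C_{kl}(x)\,g_k\otimes h_l.$$
With $\mathrm i=\sqrt{-1}$, define
$$\Sigma(x)=\begin{pmatrix}0&C(x)\\C(x)^\top&0\end{pmatrix},\qquad\Phi(x)=\xi(\Sigma(x)-\mathrm i\xi I)^{-1}.$$
These matrices have order $N\le4S$. Since $\Sigma$ is real and symmetric, every entry of $\Phi$ has modulus at most one.

Fix $x$ and functionals satisfying (5) for $y(x)$. Put $u_k=\alpha(g_k)$ and $v_l=\beta(h_l)$. The entries of $u$ and $v$ are at most one in magnitude. Applying the Auerbach functionals to (5) shows that the entries of $C^\top u$ and $Cv$ are at most $\xi$ in magnitude. The same bound therefore holds for the entries of
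$$\tilde u=(\Sigma-\mathrm i\xi I)\binom u0,\qquad\tilde v=(\Sigma-\mathrm i\xi I)\binom0v.$$
Differentiating the inverse gives $\tilde u^\top\Phi'\tilde v=-\xi\,u^\top C'v$. As $u^\top C'v=(\alpha\otimes\beta)y'(x)$, we obtain
$$\omega_t(y(x),y'(x))\le\xi\sum_{k,l}|\Phi'_{kl}(x)|.$$

By Cramer's rule, the real and imaginary parts of $\Phi_{kl}$ are ratios of real polynomials of degree at most $4N$, with no real poles. Unless constant, each takes any value at most $4N$ times. Each is bounded by one in magnitude, so its total variation is at most $8N$. It follows that
$$\int\omega_t(y(x),y'(x))\,dx\le16N^3\xi\le2^{10}S^3\xi.$$
Sum over cuts and multiply by $8S^3$. ∎

**Proof of Lemma 8.** Choose approximations
$$\tilde F_t=D_1\cdots D_t+E_t,\qquad\tilde G_t=D_{t+1}\cdots D_n+E'_t$$
with entries in $\mathcal F_t$ and $\mathcal G_t$. The entries of $E_t$ and $E'_t$ have norms at most $\epsilon$ and $\epsilon'$. Take $\tilde F_0=\tilde G_n=1$ and $E_0=E'_n=0$. Then
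$$\sum_{t=1}^n\tilde F_{t-1}D_t\tilde G_t-\sum_{t=1}^{n-1}\tilde F_t\tilde G_t
=y+\sum_{t=2}^{n-1}E_{t-1}D_tE'_t-\sum_{t=1}^{n-1}E_tE'_t.$$
Indeed, the terms without errors total $ny-(n-1)y$, and every term with one error appears once with each sign. The left side belongs to the stated space. By (7), the two error sums have total norm at most $2nS^2\epsilon\epsilon'$. ∎

## B Stationary and layered POMDPs

**Proof of Theorem 1.** Condition on $\Theta$. Put
$$\kappa=2^{15}\tau^3S^7A^2\phi,\qquad\xi_*=\frac{\eta\delta^2}{256\,\tau S^2d^2\kappa^2},$$
and run Algorithm 1 with any $\xi\le\xi_*$.

*Step 1: hidden functions as derivatives.* Define the row vector and two column vectors
$$F_{ij}^c=b_i^\top\operatorname{diag}(q_i^c)K_i^cT_{i+1}\cdots T_{j-1},\qquad J_{ij}^{cc'}=K_i^cT_{i+1}\cdots T_{j-1}q_j^{c'},$$
$$G_{ij}^{c'}=T_i\cdots T_{j-1}q_j^{c'}=\sum_c\operatorname{diag}(q_i^c)J_{ij}^{cc'}.\tag{9}$$

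Write $c=(a,r)$ and $c'=(a',r')$. Call $R_i(s,a)$ and $R_j(s,a')$, as $s$ varies, the *end parameters* of $y_{ij}^{cc'}$.

The interior matrices $T_{i+1},\dots,T_{j-1}$ do not depend on the end parameters. In the layered case, they involve other layers. In the stationary case, they involve no reward parameter, because $P$ does not depend on the reward. Holding $b_i$ fixed, we therefore have
$$\frac{\partial y_{ij}^{cc'}}{\partial R_j(s,a')}=\pm F_{ij}^c(s),\qquad\frac{\partial y_{ij}^{cc'}}{\partial R_i(s,a)}=\pm b_i(s)J_{ij}^{cc'}(s).\tag{10}$$
The one exception is the stationary case with $a=a'$. There the two parameters coincide, and the derivative is the sum of the two right sides.

At each interior time $t$, we have $y_{ij}^{cc'}=F_{it}^cG_{tj}^{c'}$. Both factors are affine in any single end parameter. Varying that parameter thus gives a curve satisfying the hypotheses of Lemma 7, and its derivative has rank at most $2S$.

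*Step 2: a good event.* Let $X$ be the sum of
$$\Omega\big(y_{ij}^{cc'},\,\partial_xy_{ij}^{cc'}\big)$$
over all intervals, all pairs $c,c'$ and all their end parameters $x$. There are at most $4\tau^2A^2S$ terms.

Conditioned on $b_i$ and the other reward parameters, each end parameter still has density at most $\phi$. In the stationary case, this holds because $b_i=\rho$. In the layered case, $\pi_i$ is built from stages before $i$. Those stages use episodes only through reward $r_{i-1}$. Hence $b_i$ is determined by $\Theta$, by $R_0,\dots,R_{i-1}$, and by independent sampling randomness.

Lemma 7 now gives $\mathbb EX\le\kappa\xi$. By Markov's inequality,
$$X\le2\kappa\xi/\delta\tag{11}$$
with probability at least $1-\delta/2$.

The algorithm forms at most $3\tau^2A^2d$ averages. Given $M$ and the earlier data, each averages $m$ independent $[-1,1]$-valued samples. By Hoeffding's inequality, all are accurate to $\xi/(4d)$ with probability at least $1-\delta/2$. From now on, assume that this event and (11) both hold.

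*Step 3: induction.* In the order of the algorithm, we prove that
$$\|\hat y_{ij}^{cc'}-y_{ij}^{cc'}\|\le\xi,\qquad\min_s b_i(s)\ge\frac{\eta}{2d}.\tag{12}$$
The second claim is immediate for $i=0$, and for every $i$ in the stationary case.

Suppose (12) holds for a completed interval. By Lemma 6, each derivative with respect to an end parameter is within its corresponding term of $X$ from $\mathcal F_{ij}$. Choosing $a'\ne a$ in (10) gives, for each $s$,
$$\sum_c\operatorname{dist}(F_{ij}^c(s),\mathcal F_{ij})\le X.\tag{13}$$
Next use the second derivative formula in (10). In the exceptional case, subtract the term $\pm F_{ij}^c(s)$ and apply (13). This gives
$$b_i(s)\sum_c\operatorname{dist}(J_{ij}^{cc'}(s),\mathcal F_{ij})\le2X.$$
By (9) and (12),
$$\operatorname{dist}(G_{ij}^{c'}(s),\mathcal F_{ij})\le4dX/\eta.\tag{14}$$

Consider the next interval $[i,j]$. Its proper initial and final subintervals have been completed. Lemma 8, together with (11), (13) and (14), yields
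$$\operatorname{dist}(y_{ij}^{cc'},\mathcal V_{ij})\le\frac{8\tau S^2dX^2}{\eta}\le Z:=\frac{32\tau S^2d\kappa^2\xi^2}{\eta\delta^2}\le\frac{\xi}{8d}.\tag{15}$$
For an interval of length one, $\mathcal V_{ij}=\mathcal B_1$ and the distance is zero.

By (4) and the accuracy of the averages,
$$\|\tilde y_{ij}^{cc'}-y_{ij}^{cc'}\|\le(d+1)Z+\xi/4\le\xi/2.$$
The true function is therefore an admissible choice in the rounding step, and every admissible choice is within $\xi$ of it. This proves the first claim in (12).

It remains to check $b_j$ when $\pi_j$ is built in the layered case. Fix $s\in\mathcal S_j$, and let $f$ be entry $s$ of $\rho^\top T_0\cdots T_{j-1}$. This function is nonnegative. Its norm is the largest probability of reaching $s$, so $\|f\|\ge\eta$.

For $j\ge2$,
$$f=\sum_{s'}\sum_cF_{0,j-1}^c(s')\otimes(T_{j-1})_{s's}.$$
By (13), $f$ is within $SX$ of $\mathcal F_{0,j-1}\otimes\mathcal B_1$. For $j=1$, it belongs to that space.

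Let $\alpha_k$ be the functionals defining $\pi_j$. A signed policy applied to $f$ has magnitude at most the probability that its policy reaches $s$. Thus $\sum_k|\alpha_k(f)|\le d\,b_j(s)$. By (4), (11) and $\xi\le\xi_*$,
$$\eta\le\|f\|\le d\,b_j(s)+(d+1)SX\le d\,b_j(s)+\eta/2.$$
This completes the induction.

*Step 4: values.* Let $\alpha_{\mu ja}$ sum a function over the words of length $j$ that are consistent with $\mu$ and after which $\mu$ selects $a$. This functional has norm at most one. If $a_0$ is the first action of $\mu$, then
$$\tau V_\mu=\rho^\top R_0(\cdot,a_0)+\sum_{j=1}^{\tau-1}\sum_{c,a}\alpha_{\mu ja}\big(y_{0j}^{c,(a,1)}\big).\tag{16}$$
Substituting the estimates changes every $V_\mu$ by at most $2A^2\xi$.

For any fixed $a$, the likelihood of the observations is $\sum_{c,r}y_{0,\tau-1}^{c,(a,r)}$. It is estimated to within $4A\xi$ in the policy norm.

Take $\xi=\min\{\xi_*,\epsilon/(4A^2)\}$. The algorithm uses at most $3\tau^2A^2dm\le B(\epsilon^{-2}+\delta^{-4})\log(2/\delta)$ episodes. ∎

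## C Remaining proofs for Section 4

We write $\|\cdot\|_\infty$ for the maximum over policies.

**Proof of Lemma 2.** Fix $\mathcal H_\ell$. Let $p_\mu^M$ be the outcome law of $\mu$ in $M$, and put $\bar p_\mu=\mathbb E_\ell p_\mu^M$. Run the procedure on a simulator that answers every policy $\mu$ with a fresh draw from $\bar p_\mu$. Let $\bar{\mathbb P}$ be the law of this run, and let $\tilde V$ be its output clipped to $[0,1]$. Given $\mathcal H_\ell$, the run is independent of $M$.

Fix also $M$. There are finitely many policies and outcomes, so almost surely $p_\mu^M\ll\bar p_\mu$ for all $\mu$. For simulated episode $k$, put
$$z_k=\sqrt{\frac{p_{\mu_k}^M(Y_k)}{\bar p_{\mu_k}(Y_k)}}-1,\qquad h_k=\sum_Y\Big(\sqrt{p_{\mu_k}^M(Y)}-\sqrt{\bar p_{\mu_k}(Y)}\Big)^2.$$
Given the past and $\mu_k$, the variable $z_k$ has mean $-h_k/2$ and second moment $h_k$.

Let $v=\bar{\mathbb E}\sum_kh_k$. By the inequalities of Markov and Chebyshev, outside an event of probability $(4+4+64)v$,
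$$\sum_kz_k^2\le\tfrac14,\qquad\sum_kh_k\le\tfrac14,\qquad\sum_k(z_k+h_k/2)\ge-\tfrac18.$$
Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, these bounds imply that the likelihood ratio $\prod_k(1+z_k)^2$ is at least $1/\mathrm e$. Writing $\mathbb P^M$ for the law of a real run, every event $E$ therefore satisfies
$$\bar{\mathbb P}(E)\le3\,\mathbb P^M(E)+72v.$$

Take $E$ to be the event that some value is estimated with error above $\epsilon$. Squared Hellinger distance is at most Kullback–Leibler divergence, and the simulated policies are independent of $M$. Hence $\mathbb E_\ell v\le nI_\ell^*$. Average over the posterior, and then over histories with $I_\ell^*\le\iota$. The result follows from $\mathbb E\,\mathbb P^M(E)\le\delta$. ∎

**Proof of Theorem 3(i).** Suppose a fixed function $w$ is uniformly within $\epsilon$ of $V$ with posterior probability above $1/2$. Then it is also uniformly within $\epsilon$ of $\mathrm{Med}_\ell V$. So for every $w$,
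$$\mathbb P_\ell(\|V-\mathrm{Med}_\ell V\|_\infty>2\epsilon)\le2\,\mathbb P_\ell(\|V-w\|_\infty>\epsilon).$$
Averaging over $w=\tilde V$ and applying Lemma 2 with failure probability $\delta'$ gives
$$\mathbb P\big(I_\ell^*\le\iota,\ \|V-\mathrm{Med}_\ell V\|_\infty>2\epsilon\big)\le6\delta'+144n\iota.\tag{17}$$

Set $k_*=\lceil\log_2L\rceil$ and $\delta'=\delta/(12(k_*+1))$. By Theorem 1, we may take $n\le B'\epsilon^{-2}$ with $B'=B(\delta')^{-4}\log(2/\delta')\ge1$. For $0\le k\le k_*$, use
$$\iota_k=2^k/L,\qquad\epsilon_k=\sqrt{24B'\iota_k/\delta'}.$$
Each event in (17) has probability at most $12\delta'$, and it is empty if $\epsilon_k\ge1$. With probability at least $1-\delta$, none occurs.

If $I_\ell^*\le1$, the least $\iota_k\ge I_\ell^*$ is at most $2(I_\ell^*+1/L)$. The claim follows with $\Gamma_\delta=2\sqrt{48B'/\delta'}$. If $I_\ell^*>1$, the claim holds because values lie in $[0,1]$. ∎

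**Proof of Theorem 3(ii).** Let $\iota=4/\Gamma^2=L^{-5/7}$. If $I_\ell^*>\iota$, some policy has bonus above two. The selected policy must then have bonus above one, so (1) holds with $\epsilon_\ell=0$.

In all cases, rule (3) gives
$$\mathbb E_\ell\Delta_\ell\le\mathbb E_\ell\|V-\mathbb E_\ell V\|_\infty+\Gamma\sqrt{I_\ell(M;Y_{\ell,\mu_\ell})}.$$
Thus (1) holds with $\epsilon_\ell=\mathbf 1\{I_\ell^*\le\iota\}\,\mathbb E_\ell\|V-\mathbb E_\ell V\|_\infty$.

Conditional independence and Jensen's inequality give $\mathbb E_\ell\|V-\mathbb E_\ell V\|_\infty\le2\,\mathbb E_\ell\|V-\tilde V\|_\infty$. Apply Theorem 1 and Lemma 2 with $\epsilon=\delta=L^{-1/7}$ to obtain
$$\mathbb E\epsilon_\ell\le2(\epsilon+3\delta+72n\iota)\le BL^{-1/7}\log L.$$

It remains to bound the total information. Append the hidden states to the data, which can only increase it. The likelihood is then a product of categorical likelihoods and factors that do not depend on $M$. The categorical distributions have at most $N=S+2\tau SA(SO+1)$ outcomes in total, and each is sampled at most $\tau L$ times.

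The uniform mixture over distributions on $k$ outcomes gives any sequence of $n$ draws at least $(n+1)^{-k}$ times its probability under any one distribution. Multiplying these mixtures gives a fixed law $Q$ with $\mathbb P(\cdot\mid M)\le(\tau L+1)^NQ$. Hence $I(M;\mathcal H_{L+1})\le N\log(\tau L+1)$, and (2) completes the proof. ∎

**Proof of Theorem 4.** Run Algorithm 1 with failure probability $\delta/2$ and $\xi=\min\{\xi_*,L^{-1/4}\}$, stopping if $L$ episodes elapse. Since $\min\{L,\delta^{-4}\}\le\delta^{-2}\sqrt L$, its regret is within the claimed bound.

On its success event, (15) and (16) show that $V_\mu$ is within a known $\zeta$ of a linear function of a known feature vector in $\mathbb R^{d'}$, where
$$d'=2\tau A^2d,\qquad\zeta=2A^2Z\le B\delta^{-2}L^{-1/2}.$$

We finish by phased elimination [22], starting with all policies. In phase $p\ge1$, choose $d'$ surviving policies, with repetitions allowed, whose features span those of all survivors with coefficients in $[-1,1]$. A basis of maximal determinant has this property [23]. Play each chosen policy
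$$\big\lceil(d')^24^p\log(4d'L/\delta)\big\rceil$$
times. By Hoeffding's inequality, with probability at least $1-\delta/2$, the empirical values in every completed phase $p$ are accurate to $2^{-p}/d'$.

Linear interpolation then evaluates all survivors to within $e_p=2^{-p}+(d'+1)\zeta$. Discard those whose estimates are more than $2e_p$ below the largest. An optimal policy always survives, and every policy played in phase $p$ has gap at most $4e_{p-1}$.

Every phase that begins satisfies $4^{p-1}\le L$. Summing over phases bounds their regret by
$$O\big((d')^3\sqrt L\log(4d'L/\delta)+d'\zeta L\big),$$
as required. ∎

**Proof of Proposition 5.** We adapt the combination lock of [2]. The states are $(0,+)$, the pairs $(k,\pm)$ for $1\le k<\tau$, and an absorbing sink. Draw a password $p\in\mathcal A^{\tau-1}$ uniformly.

From depth $k<\tau-1$, the state moves to depth $k+1$. Action $p_k$ preserves the sign, and any other action draws a uniform sign. Depth $\tau-1$ leads to the sink.

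In the base model, the reward is one at $(\tau-1,+)$ and zero elsewhere. In the actual model, each mean reward is independently uniform on $[1-1/\phi,1]$ or $[0,1/\phi]$, respectively.

Consider first the base model. An episode starting at positive depth has a uniform sign, and the sign stays uniform under any actions. All action sequences that miss the password therefore give the same reward law, which does not depend on $p$. Any algorithm finds the password within $L$ episodes with probability at most $L/A^{\tau-1}$. Playing it raises the normalized value by $1/(2S\tau)=1/(4\tau^2)$.

The perturbation changes the law of $L$ episodes by at most $\tau L/\phi$ in total variation, and changes each value by at most $1/\phi$. With probability at least $1/2$, the password is thus never played. Every episode then has regret at least $1/(4\tau^2)-2/\phi\ge1/(8\tau^2)$. ∎
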